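# Linear Derivations and Regular Yields of Tree Languages

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper examines when the yield of a regular tree language is a regular string language. The main result applies to any context-free grammar without empty rules: if the sentential forms that each nonterminal produces by linear derivations make up a regular set, then each nonterminal generates a regular language. For trees of rank at most two, we deduce that the yield is regular whenever the semigroup of two-sided contexts lies in the variety DS. This decidable condition defines the largest variety of such tree languages that contains a basic comb language and has only regular yields. Still in rank at most two, a class defined by a variety of context semigroups yields either only regular languages or all context-free languages without the empty word. In any rank, k-reversible tree automata with a total transition function have regular yields.**

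***Index Terms*—Context-free grammars, finite groupoids, grammatical inference, regular tree languages.**

## I. Introduction

Grammatical inference seeks a grammar for a language that is known only through examples. When all the examples are positive, neither the regular nor the context-free languages can be identified as a class [1]. Much work has therefore been devoted to restricted families, such as the reversible languages of Angluin [2].

For context-free languages, a common approach supplies each example with a tree. The learner infers a regular tree language, and the target is its *yield*, the set of words read from the leaves. Sakakibara [3] reaches every context-free language in this way with reversible tree automata. Other classes that have been used include the k-testable [4], the function distinguishable [5] and the k-reversible tree languages [6].

López, Sempere, and García [6] give a reason to look for further classes of tree languages: they should lead to new subclasses of the context-free languages, perhaps with efficient parsers. A class can miss this goal in two ways. Its yields may all be regular, or they may exhaust the context-free languages. To carry out the program one must know where these cases begin and end. Since the regularity of a context-free language is undecidable [7], the answer has to come from structural conditions.

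The classical condition is Chomsky's: a grammar without self-embedding generates a regular language [8]. Conditions that allow self-embedding have been obtained from well quasi-orders [9] and from the theory of finite groupoids, which are tree automata with one binary symbol. Caussinus and Lemieux [10] prove that quasigroups recognize only regular languages. Beaudry [11] proves the same for groupoids whose multiplication monoid lies in the variety **DA**, and shows that this is optimal among aperiodic varieties. Beaudry, Lemieux, and Thérien [12] extend both regularity results to the variety **DO**. To our knowledge this is the strongest criterion of its kind. It leaves undecided the varieties that are contained in the larger variety **DS** but not in **DO**. Conservative groupoids also recognize only regular languages, for different reasons [13].

Here we reduce the question to *linear* derivations, those that expand a single path of the derivation tree. For a grammar without empty rules, we prove that if the linear derivations from each nonterminal produce a regular set of sentential forms, then each nonterminal generates a regular language. A relaxed form of the hypothesis is necessary as well as sufficient. The grammar may be ambiguous and self-embedding, and its rules may have any length.

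For trees of rank at most two, this theorem locates the boundary. A class defined by a variety of context semigroups has only regular yields if the variety is contained in **DS**. Otherwise it yields every context-free language without the empty word. So no class of this kind gives an intermediate family. Among arbitrary varieties of tree languages of rank at most two that contain one basic comb language, there is a largest one with only regular yields, and its membership problem is decidable. In any rank, the quasigroup theorem extends to k-reversible automata with a total transition function, whose monoids need not lie in **DO**.

The plan of rebracketing a tree until it is thin comes from the work on groupoids [10]–[12]. We measure thinness by dimension, as in [14]. Ramsey arguments for rearranging interleaved words appear in [15] and [16], and our Ramsey lemma for trees is a simple finite relative of Milliken's theorem [17]. The main new step is the rotation in Lemma 3.3.

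Section II fixes the notation, and Section III proves the theorem on linear derivations. Section IV applies it to tree automata. Sections V and VI relate regular yields to k-reversibility and to varieties, respectively. Some open questions close the paper.

## II. Notation and Definitions

Let $V$ be a finite ranked alphabet, $V_n$ its set of symbols of rank $n$, and $V^T$ the set of trees over $V$. We call $V$, and the tree languages over it, *binary* if no rank exceeds two. The *yield* $\mathrm{yd}(t)\in V_0^+$ is the word formed by the leaves of $t$ from left to right. The nodes at distance at most $k$ from the root form $\mathrm{root}_k(t)$. The empty word is $\varepsilon$.

The *dimension*, or Strahler number, of a leaf is zero. For any other tree, let $m$ be the largest dimension of a subtree at a child of the root. The dimension is $m+1$ if at least two children attain $m$, and it is $m$ otherwise.

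A *context* is a tree in which exactly one leaf is a hole $\star$. Filling the hole of $s$ with a tree or context $t$ gives $s\#t$. A context is *proper* if it is not $\star$ itself. It is *two-sided* if it has a leaf to the left of the hole and a leaf to the right of it.

A *tree automaton* $\mathcal A=(Q,V,\delta,F)$ is finite, deterministic and bottom-up, and $\delta(t)\in Q$ is the state reached on $t$. Leaves also receive states. Unless we say otherwise, all transitions are defined and all states are reachable.

A context $s$ induces a map $[s]:Q\to Q$ with $[s](\delta(t))=\delta(s\#t)$, and $[s\#s']=[s][s']$. We write

- $M(\mathcal A)$ for the monoid of all these maps;
- $S(\mathcal A)$ for the semigroup of maps of proper contexts;
- $S_2(\mathcal A)$ for the set of maps of two-sided contexts, which is a possibly empty ideal of $M(\mathcal A)$.

For a regular tree language $T$, the semigroups $S(T)$ and $S_2(T)$ are those of its minimal automaton. They are quotients of the corresponding semigroups of any automaton for $T$.

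In a finite monoid $M$, an element $x$ is a *factor* of $z$ if $z\in MxM$. Two elements lie in the same *$\mathcal J$-class* if each is a factor of the other. A $\mathcal J$-class is *regular* if it contains an idempotent. For a semigroup, these notions are defined after adjoining an identity. We write $\omega$ for a positive integer such that every $x^\omega$ is idempotent.

A *variety* of finite semigroups is a class closed under subsemigroups, quotients and finite products, and likewise for monoids. The variety **DS** consists of the semigroups in which every regular $\mathcal J$-class is closed under product. In **DO** one also requires the product of two idempotents of the same $\mathcal J$-class to be idempotent. The aperiodic members of **DS** form **DA**. We use three standard facts about a finite monoid $M$ (see [18]).

- **(F1)** If $e$ is idempotent and $z\in eMe$ lies in the $\mathcal J$-class of $e$, then $z^\omega=e$.
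- **(F2)** Let $J$ be a regular $\mathcal J$-class. For $a,b\in J$, the set $J\cap Ma\cap bM$ is nonempty. For $x\in J$, there is $y\in J$ with $xyx=x$ and $yxy=y$.
- **(F3)** The regular $\mathcal J$-classes of an ideal $I$ are the regular $\mathcal J$-classes of $M$ contained in $I$.

The next lemma is a familiar property of **DS**, adapted to ideals.

*Lemma 2.1:* Let $I\in\mathbf{DS}$ be an ideal of a finite monoid $M$, and let $e\in I$ be idempotent. If $f$ is a product of factors of $e$ in $M$, then $(efe)^\omega=e$.

*Proof:* By (F3), the $\mathcal J$-class $J$ of $e$ is closed under product. Let $e=uxv$ and $j\in J$. Since $e=u(xve)$, we have $xve\in J$. Thus $jxve\in J$, and so $jx\in J$. Hence right multiplication by a factor of $e$ preserves $J$. It follows that $efe\in J$, and (F1) applies. □

A *grammar* $G$ is a context-free grammar with nonterminals $N$, terminals $\Sigma$ and no empty right-hand sides. Let $\Gamma=N\cup\Sigma$. A *derivation tree* has terminal leaves and may have any symbol of $\Gamma$ at its root. We write $L(X)$ for the set of yields of derivation trees with root $X$, so $L(a)=\{a\}$ for $a\in\Sigma$. We extend $L$ to words over $\Gamma$ by concatenation, and to sets of words by union.

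## III. Linear Derivations and Regularity

A derivation is *linear* if every step after the first rewrites one of the symbols produced by the preceding step. Let $\mathrm{Lin}(X)\subseteq\Gamma^+$ be the set of words obtained from $X$ by linear derivations, including $X$ itself.

A *regular envelope* of $G$ is a family of regular languages $K_A\subseteq\Gamma^*$, one for each $A\in N$, such that

$$\mathrm{Lin}(A)\subseteq K_A\qquad\text{and}\qquad L(K_A)\subseteq L(A).$$

*Example 3.1:* For the self-embedding grammar $A\to AA\mid aAb\mid aA\mid Ab\mid c$, we have

$$\mathrm{Lin}(A)=\{A,a\}^*\{A,c\}\{A,b\}^*,$$

so this set is itself a regular envelope. For $A\to aAa\mid a$, the set $\mathrm{Lin}(A)$ is not regular, but $\{a^iAa^j: i+j\text{ even}\}\cup a(aa)^*$ is a regular envelope. □

For the next two lemmas, fix a regular envelope and a morphism $\theta:\Gamma^*\to H$ to a finite monoid that recognizes every $K_A$.

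A *forest* $\varphi$ is a finite, possibly empty, sequence of derivation trees. Its root labels form a word $\mathrm{top}(\varphi)\in\Gamma^*$, and $\mathrm{yd}(\varphi)$ is the concatenation of its yields. We write $\varphi\equiv\psi$ when $\theta(\mathrm{top}(\varphi))=\theta(\mathrm{top}(\psi))$. The definition of an envelope gives the following replacement rule.

> **(R)** If $\varphi\equiv\psi$ and $\mathrm{top}(\psi)\in\mathrm{Lin}(A)$ for some $A\in N$, then there is a derivation tree with root $A$ and yield $\mathrm{yd}(\varphi)$.

Indeed, $\mathrm{top}(\varphi)\in K_A$, and so $\mathrm{yd}(\varphi)\in L(K_A)\subseteq L(A)$.

Consider a downward path from a node $x$ to a node $z$, possibly of length zero. The subtrees that hang from it, above $z$, form a *left forest* $l$ and a *right forest* $r$, each listed from left to right. Let $t$ be the subtree at $z$ and $X$ the label of $x$. Then $l\,t\,r$ has the same yield as the subtree at $x$, and $\mathrm{top}(l\,t\,r)\in\mathrm{Lin}(X)$.

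If $z$ is a proper descendant of $x$, take the path to $z$ from the appropriate *child* of $x$, with forests $l$ and $r$. The *color* of the pair $(x,z)$ is $(\theta(\mathrm{top}(l)),\theta(\mathrm{top}(r)))$.

A *fork* with $n$ levels is a family of nodes $x_u$, indexed by the words $u\in\{1,2\}^*$ with $|u|<n$, that has the following property. Each $x_u$ with $|u|<n-1$ has two distinguished children, its first and second *arm*, the first to the left of the second. Every $x_{uiv}$ lies in the subtree at the $i$th arm of $x_u$.

A fork is *homogeneous* if it has three levels and

1. the nodes $x_\varepsilon,x_1,x_2$ use the same rule and have their arms in the same positions;
2. the color of $(x_u,x_{uiv})$ depends only on $i$.

*Lemma 3.2:* Let $c=|H|^2$, and let $p\ge1$ bound the number of ways to choose a rule and two positions in its right-hand side. Every derivation tree of dimension at least $d=(c+1)^{3pc^2}$ contains a homogeneous fork.

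*Proof:* See the Appendix. □

A homogeneous fork allows the tree to be rotated.

*Lemma 3.3:* Let $t$ be the subtree at the node $x_\varepsilon$ of a homogeneous fork. There is a derivation tree with the same yield and the same rule at the root, in which the subtrees to the left of the first arm are unchanged and the subtree in the position of the first arm has a strictly shorter yield.

*Proof:* Let $t_u$ be the subtree at $x_u$. For $u\in\{\varepsilon,1,2\}$, write the forest of subtrees at the children of $x_u$ as

$$\alpha_u\,B_u\,\beta_u\,C_u\,\gamma_u,$$

where $B_u$ and $C_u$ are the subtrees at the arms. By condition 1, the root labels of each of these five parts do not depend on $u$. Let $B$ and $C$ be the root labels of $B_u$ and $C_u$. Both are nonterminals, since $x_1$ and $x_2$ are inner nodes.

Let $l_{ui}$ and $r_{ui}$ be the forests of the path from the $i$th arm of $x_u$ to $x_{ui}$. Then $l_{u1}t_{u1}r_{u1}$ has the yield of $B_u$, and its word of roots is in $\mathrm{Lin}(B)$. The same holds for $l_{u2}t_{u2}r_{u2}$ with $C_u$ and $\mathrm{Lin}(C)$. The yield of $t$ is that of the forest

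$$\alpha_\varepsilon\;\,l_1\alpha_1B_1\beta_1C_1\gamma_1r_1\;\,\beta_\varepsilon\;\,l_2\alpha_2B_2\beta_2C_2\gamma_2r_2\;\,\gamma_\varepsilon. \tag{1}$$

We apply condition 2 four times. The pairs $(x_\varepsilon,x_{11})$ and $(x_1,x_{11})$ have the same color, as do $(x_\varepsilon,x_{22})$ and $(x_2,x_{22})$. Their left forests give

$$l_1\alpha_1l_{11}\equiv l_{11}, \tag{2}$$

$$l_2\alpha_2B_2\beta_2l_{22}\equiv l_{22}. \tag{3}$$

The pairs $(x_\varepsilon,x_{12})$ and $(x_2,x_{21})$ have the same color, as do $(x_\varepsilon,x_{21})$ and $(x_1,x_{12})$. Their right forests give

$$r_{12}\gamma_1r_1\equiv r_{21}, \tag{4}$$

$$r_{21}\beta_2C_2\gamma_2r_2\equiv r_{12}. \tag{5}$$

Append $t_{11}r_{11}$ to both sides of (2). By (R), there is a tree $B'$ with root $B$ such that

$$\mathrm{yd}(B')=\mathrm{yd}(l_1\alpha_1B_1).$$

Append $t_{22}r_{22}$ to both sides of (3). By (R), there is a tree $C''$ with root $C$ such that

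$$\mathrm{yd}(C'')=\mathrm{yd}(l_2\alpha_2B_2\beta_2C_2).$$

The forests $\beta_\varepsilon C''$ and $\beta_2C_2$ have the same root labels. Hence (4) and (5) give

$$r_{12}\gamma_1r_1\,\beta_\varepsilon C''\,\gamma_2r_2\;\equiv\;r_{21}\,\beta_2C_2\,\gamma_2r_2\;\equiv\;r_{12}.$$

Put $l_{12}t_{12}$ in front of the first and last of these forests. By (R), there is a tree $C'$ with root $C$ such that

$$\mathrm{yd}(C')=\mathrm{yd}(C_1\gamma_1r_1\beta_\varepsilon C''\gamma_2r_2).$$

The forest $\alpha_\varepsilon B'\beta_1C'\gamma_\varepsilon$ matches the right-hand side of the rule at $x_\varepsilon$, and it has the same yield as (1). Finally, $\mathrm{yd}(B_\varepsilon)=\mathrm{yd}(B')\,\mathrm{yd}(\beta_1C_1\gamma_1r_1)$, and the yield of $C_1$ is nonempty. □

*Theorem 3.4:* For a context-free grammar $G$ without empty rules, the following are equivalent.

1. $L(A)$ is regular for every nonterminal $A$.
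2. $G$ has a regular envelope.

In that case there is a number $d$ such that every word of every $L(A)$ has a derivation tree with root $A$ and dimension less than $d$. This number, and finite automata for the languages $L(A)$, can be computed from $G$ and finite automata for an envelope.

*Proof:* Assume 1, and let $K_A=\{\alpha\in\Gamma^*:L(\alpha)\subseteq L(A)\}$. This set contains $\mathrm{Lin}(A)$. Let $\eta$ be a morphism to a finite monoid that recognizes $L(A)$. Then $\alpha\mapsto\eta(L(\alpha))$ is a morphism to the monoid of its subsets, and it recognizes $K_A$. This proves 2.

Assume 2. Call a derivation tree *normal* if, at every node with at least two children, the tuple of lengths of the children's yields is lexicographically least among all derivation trees with that rule at the root and that yield.

Every $w\in L(X)$ has a normal tree with root $X$, by induction on $|w|$. Take any tree for $w$ and descend from the root while there is exactly one child. If a leaf is reached, the tree is normal. Otherwise, replace the subtree reached by one with the same rule, the same yield and the least tuple. Its children have yields shorter than $w$, so their subtrees can be replaced by normal ones.

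By Lemma 3.3, a normal tree contains no homogeneous fork. Its dimension is therefore less than the number $d$ of Lemma 3.2.

Now put $R_j(a)=\{a\}$ for $a\in\Sigma$ and all $j$. Put $R_0(A)=L(A)\cap\Sigma$, and let $R_{j+1}(A)$ be the image of $K_A$ under the substitution $X\mapsto R_j(X)$. By induction, $R_j(A)$ is effectively regular and is contained in $L(A)$.

We claim that $R_j(A)$ contains the yield of every tree with root $A$ and dimension at most $j$. A tree of dimension zero has one leaf, which settles $j=0$. In a tree of dimension at most $j+1$, descend to a leaf, always choosing a child of largest dimension. Every subtree that hangs from this path has dimension at most $j$. The roots of these subtrees, together with the final leaf, spell a word of $\mathrm{Lin}(A)\subseteq K_A$. The claim follows by induction.

Hence $L(A)=R_d(A)$. □

*Corollary 3.5:* Let $G$ have no empty rules. If $\mathrm{Lin}(A)$ is regular for every nonterminal $A$, then $L(A)$ is regular for every nonterminal $A$.

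*Proof:* Take $K_A=\mathrm{Lin}(A)$. □

## IV. Tree Automata With Regular Yields

Let $\mathcal A=(Q,V,\delta,F)$ be a tree automaton of any rank. Its grammar has nonterminals $Q$ and terminals $V_0$. The rules are $q\to a$ when $\delta(a)=q$, and $q\to q_1\cdots q_n$ when $\delta(\sigma,q_1,\ldots,q_n)=q$ for some $\sigma$ of rank $n\ge1$. The yield of the accepted language is $\bigcup_{q\in F}L(q)$.

A *step* is an expression $z=\sigma(q_1,\ldots,q_{i-1},\star,q_{i+1},\ldots,q_n)$. It has a map $[z]\in S(\mathcal A)$, a left word $l(z)=q_1\cdots q_{i-1}$ and a right word $r(z)=q_{i+1}\cdots q_n$. Let $\Delta$ be the finite set of steps. For $w=z_1\cdots z_m\in\Delta^*$, put

$$[w]=[z_1]\cdots[z_m],\qquad l(w)=l(z_1)\cdots l(z_m),\qquad r(w)=r(z_m)\cdots r(z_1).$$

With the convention $\delta(p)=p$ for $p\in Q$, we have

$$\mathrm{Lin}(q)=\{\,l(w)\,X\,r(w):w\in\Delta^*,\ X\in Q\cup V_0,\ [w](\delta(X))=q\,\}. \tag{6}$$

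The word $w$ is *one-sided* if $l(w)$ or $r(w)$ is empty, and *two-sided* otherwise. In the second case $[w]\in S_2(\mathcal A)$, because all states are reachable. A *sorting* of $w$ is a product $w'$ of two one-sided words with $l(w')=l(w)$ and $r(w')=r(w)$.

*Lemma 4.1:* Suppose there is $n\ge1$ with the following property. Whenever $v\in\Delta^*$ is two-sided, $e=[v]$ is idempotent, and $n$ divides $|l(v)|$ and $|r(v)|$, the word $v$ has a sorting $v'$ with $(e[v']e)^\omega=e$. Then the yield of the language accepted by $\mathcal A$ is regular. A finite automaton for it can be computed from $\mathcal A$ and $n$.

*Proof:* Fix one such $v'$ for each eligible $v$. Call a word *simple* if it is one-sided or is a single step. The *cost* of $w$ is the least number of simple words whose product is $w$. Call two words *equivalent* if they have the same map, the same left word and the same right word.

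We first show that every word is equivalent to one of bounded cost. Let $w$ have least cost in its class, and take an optimal factorization. The product of two consecutive factors is two-sided, since otherwise they could be merged. Place a cut after every third factor. Color a pair of cuts, with the word $v$ between them, by

- the map $[v]$;
- the residues of $|l(v)|$ and $|r(v)|$ modulo $n$;
- the map $[v']$, if $v'$ is defined.

By Ramsey's theorem there is a computable $m$ such that, if the cost of $w$ exceeds $m$, some $2\omega+2$ cuts have all their pairs of one color. Let $v_0,v_1,\ldots,v_{2\omega}$ be the consecutive words between these cuts. Since $v_0$, $v_1$ and $v_0v_1$ have the same color, the common map $e$ is idempotent and the common residues are zero. Thus every $v_i'$ is defined, and all of them have the same map $f$.

Replace $v_i$ by $v_i'$ for every odd $i$. The map of $v_0\cdots v_{2\omega}$ was $e$, and it becomes $(efe)^\omega=e$. The new word is therefore equivalent to $w$. Each replacement exchanges at least three simple factors for two, which contradicts the choice of $w$. Hence every word is equivalent to a product of $m$ simple words, some possibly empty.

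The simple words are covered by finitely many regular subsets of $\Delta^*$: the singletons $\{z\}$, and the sets

$$\{w:r(w)=\varepsilon,\ [w]=g\},\qquad\{w:l(w)=\varepsilon,\ [w]=g\}\qquad(g\in M(\mathcal A)).$$

On each such set $E$ the map is constant, and so is at least one of $l$ and $r$. Thus $\{(l(w),r(w)):w\in E\}=l(E)\times r(E)$. By (6), $\mathrm{Lin}(q)$ is a computable finite union of regular languages of the form

$$l(E_1)\cdots l(E_m)\,X\,r(E_m)\cdots r(E_1).$$

Theorem 3.4 applies with $K_q=\mathrm{Lin}(q)$. □

*Theorem 4.2:* Let $T$ be a regular binary tree language. If $S_2(T)\in\mathbf{DS}$, then $\mathrm{yd}(T)$ is regular, and a finite automaton for it can be computed.

*Proof:* We apply Lemma 4.1 to the minimal automaton, with $n=1$. Since no rank exceeds two, every step is one-sided. Let $v$ be two-sided with $e=[v]$ idempotent. Form $v'$ by listing first the steps of $v$ with empty right word and then the other steps, each group in its original order. This is a sorting of $v$. Its map is a product of factors of $e$, and $e\in S_2(T)$. Lemma 2.1 gives $(e[v']e)^\omega=e$. □

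*Example 4.3:* Let $\mathrm{Comb}$ be the set of trees built from the leaf $c$ by repeatedly applying the contexts $\sigma(a,\star)$ and $\tau(\star,b)$. Its minimal automaton has states $a$ and $b$, a final state $q$, and a sink. The semigroup $S(\mathrm{Comb})$ consists of the constant map to the sink and the three maps $q\mapsto q$, $a\mapsto q$ and $b\mapsto q$, each of which sends all other states to the sink. Its two regular $\mathcal J$-classes are singletons, so it lies in **DS**.

The trees built from $c$ with one ternary context $\sigma(a,\star,b)$ give the same semigroup, but their yield is $\{a^ncb^n:n\ge0\}$. Thus Theorem 4.2 needs its restriction on the rank. □

## V. Regular Yields and k-Reversible Tree Languages

Following [6], an automaton is *order k reset free* if it has the following property. Let $t$ and $t'$ be trees other than leaves with $\mathrm{root}_k(t)=\mathrm{root}_k(t')$, and let $s$ be a context with its hole at depth one. If $s\#t$ and $s\#t'$ reach the same state, then so do $t$ and $t'$.

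A k-reversible automaton satisfies this property and a condition on its final states, which we shall not need. In [3] and [6] transitions may be undefined, and adding a sink usually destroys the property. The next theorem shows that a k-reversible automaton with a nonregular yield must have undefined transitions.

*Theorem 5.1:* Let $\mathcal A$ be an order $k$ reset free automaton, over any ranked alphabet, in which all transitions are defined. For any set of final states, the accepted language has a regular yield.

*Proof:* We first prove that

$$(efe)^\omega=e\quad\text{for every idempotent }e\in S(\mathcal A)\text{ and every }f\in M(\mathcal A). \tag{7}$$

By iterating a proper context, we find a context $s$ with $[s]=e$ whose hole has depth greater than $k$. Put $g=(efe)^\omega$. Then $g=[s\#s']$ for some context $s'$.

For any tree $t$, the trees $s\#t$ and $s\#s'\#t$ are not leaves and have the same $k$-root. Their states are $e(\delta(t))$ and $g(\delta(t))$. Since $ge=gg$, they reach the same state when they are placed in the context $s\#s'$.

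Placing two trees with equal $k$-roots in the same context gives trees with equal $k$-roots. We may therefore remove the context $s\#s'$ one level at a time, using the reset free property at each level. This gives $e(\delta(t))=g(\delta(t))$, which proves (7).

If no symbol has rank two or more, the yield is finite. Otherwise, let $\sigma$ have rank $n+1\ge2$. Any $v\in\Delta^*$ whose left and right words have lengths divisible by $n$ has a sorting, made of steps $\sigma(q_1,\ldots,q_n,\star)$ followed by steps $\sigma(\star,q_1,\ldots,q_n)$. By (7), Lemma 4.1 applies. □

Quasigroups satisfy the hypothesis, so Theorem 5.1 contains the regularity theorem of [10]. It also covers the k-definite tree languages of any rank, through the automaton whose states are the $k$-roots. Even with one binary symbol it goes beyond **DO**.

*Example 5.2:* Take leaves $a,b$ and one binary symbol $\sigma$. Consider the automaton that stores $\mathrm{root}_1(t)$ and the parity of the number of nodes of $t$ whose subtree has the form $\sigma(a,\sigma(b,t'))$. All its transitions are defined, and it is order 1 reset free.

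The maps $e=[\sigma(a,\sigma(a,\star))]$ and $f=[\sigma(b,\sigma(b,\star))]$ are idempotent, and by (7) they lie in the same $\mathcal J$-class. The product $ef$ always changes the parity, so it is not idempotent. Hence the monoid is not in **DO**. □

## VI. Regular Yields and Varieties

We now show that **DS** is the exact boundary. The following lemma is a form of the standard fact that every variety outside **DS** contains the Brandt semigroups [18].

*Lemma 6.1:* Let $I\notin\mathbf{DS}$ be an ideal of a finite monoid $M$, and let $Z$ be a finite nonempty set. There is a map $\mu:Z\times Z\to I^Z$ such that, for all $n\ge1$,

$$\mu(A_1,B_1)\cdots\mu(A_n,B_n)=\mu(A,B)$$

holds if and only if $A_1=A$, $B_n=B$, and $B_i=A_{i+1}$ for every $i<n$.

*Proof:* By (F3), there is a regular $\mathcal J$-class $J\subseteq I$ of $M$ with $a,b\in J$ and $ab\notin J$. By (F2), choose $x\in J\cap Ma\cap bM$, and $y\in J$ with $xyx=x$ and $yxy=y$. Since $x^2\in MabM$, no element of $Mx^2M$ lies in $J$. The elements

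$$m_{11}=xy,\qquad m_{12}=x,\qquad m_{21}=y,\qquad m_{22}=yx$$

lie in $J$. They satisfy $m_{ij}m_{jk}=m_{ik}$ and $m_{i2}m_{1k}\in Mx^2M$.

For $D\in Z$, let $\chi_D(A)$ be 2 if $A=D$, and 1 otherwise. Define the coordinate $D$ of $\mu(A,B)$ by $\mu_D(A,B)=m_{\chi_D(A)\chi_D(B)}$.

If $B_i=A_{i+1}$ for all $i<n$, the product in the statement is $\mu(A_1,B_n)$. If $B_i\ne A_{i+1}$ for some $i$, its coordinate $B_i$ lies outside $J$, so the product is not a value of $\mu$.

It remains to check that $\mu$ is injective. If $\mu(A',B')=\mu(A,B)$, then $\mu(A,A)\mu(A',B')\mu(B,B)=\mu(A,B)$ is a value of $\mu$. This forces $A'=A$ and $B'=B$. □

*Theorem 6.2:* Let $\mathbf W$ be a variety of finite semigroups, and consider the regular binary tree languages $T$ with $S(T)\in\mathbf W$.

1. If $\mathbf W\subseteq\mathbf{DS}$, all their yields are regular.
2. Otherwise, their yields are exactly the context-free languages without the empty word.

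*Proof:* Since $S_2(T)$ is a subsemigroup of $S(T)$, part 1 follows from Theorem 4.2.

Every yield is context-free and omits the empty word. Conversely, let $L\subseteq\Sigma^+$ be context-free. Take a grammar for $L\setminus\Sigma$ whose right-hand sides all belong to $\Gamma^2$, with $|\Gamma|\ge2$. Use the terminals as leaves and the rules as binary symbols.

Take $\Gamma\cup\{\bot\}$ as the set of states and put $\delta(a)=a$. Put $\delta(\rho,X,Y)=A$ if $\rho$ is the rule $A\to XY$, and send every other transition to $\bot$. The final states are the axiom and the letters of $L\cap\Sigma$. The accepted language $T$ has yield $L$.

For $A,B\in\Gamma$, let $\langle A,B\rangle$ be the map that sends $B$ to $A$ and every other state to $\bot$. These maps and the constant map $\bot$ form a semigroup $\mathcal B$, which contains the map of every step. So $S(T)$ is a quotient of a subsemigroup of $\mathcal B$.

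Apply Lemma 6.1 with $Z=\Gamma$ to some $I\in\mathbf W\setminus\mathbf{DS}$, where $M$ is $I$ with an identity adjoined. The subsemigroup of $I^\Gamma$ generated by the values of $\mu$ maps onto $\mathcal B$: send $\mu(A,B)$ to $\langle A,B\rangle$, and every other element to the constant map. By the lemma, this is a morphism. Hence $\mathcal B\in\mathbf W$ and $S(T)\in\mathbf W$. □

The same boundary holds with a single binary symbol. A finite groupoid $Q$ *recognizes* $L$ if there are a morphism $h:\Sigma^*\to Q^*$ and a set $F\subseteq Q$ such that $w\in L$ exactly when some bracketing of $h(w)$ evaluates into $F$. Its *multiplication monoid* is generated by the left and right multiplications.

*Corollary 6.3:* Let $\mathbf W$ be a variety of finite monoids. The finite groupoids with multiplication monoid in $\mathbf W$ recognize only regular languages if and only if $\mathbf W\subseteq\mathbf{DS}$.

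*Proof:* View $Q$ as a tree automaton $\mathcal A$ with leaves $Q$ and one binary symbol. Then $M(\mathcal A)$ is the multiplication monoid, and $L$ is the inverse image of the yield under $h$. If $\mathbf W\subseteq\mathbf{DS}$, Theorem 4.2 shows that $L$ is regular.

Otherwise, the preceding proof shows that $\mathbf W$ contains $\mathcal B$ with an identity adjoined, an aperiodic monoid outside **DA**. Beaudry [11] gives a groupoid that recognizes every context-free language without the empty word, and whose multiplication monoid belongs to the least aperiodic variety not contained in **DA**. That variety is contained in $\mathbf W$. □

Finally, we consider classes that need not be defined by semigroups. A *tree morphism* replaces each symbol of rank $n$ by a fixed tree with $n$ holes, and fills the holes from left to right with the images of the $n$ subtrees. A *variety of binary tree languages* is a class of regular tree languages, over all binary alphabets, that is closed under

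- Boolean operations over each alphabet;
- the operations $T\mapsto\{t:s\#t\in T\}$, for contexts $s$;
- inverse images under tree morphisms.

Let $\mathcal R$ be the class of regular binary tree languages $T$ with $S_2(T)\in\mathbf{DS}$.

*Theorem 6.4:* The class $\mathcal R$ is the largest variety of binary tree languages that contains $\mathrm{Comb}$ and has only regular yields. Any variety that contains $\mathrm{Comb}$ and a language outside $\mathcal R$ has $\{a^ncb^n:n\ge1\}$ among its yields. Membership in $\mathcal R$ is decidable.

*Proof:* Complementation and the operations $T\mapsto\{t:s\#t\in T\}$ change only the final states. The product automaton shows that $S_2(T\cap T')$ is a quotient of a subsemigroup of $S_2(T)\times S_2(T')$. A tree morphism $h$ sends two-sided contexts to two-sided contexts, so $S_2(h^{-1}(T))$ is a quotient of a subsemigroup of $S_2(T)$. Thus $\mathcal R$ is a variety.

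It contains $\mathrm{Comb}$ by Example 4.3, and its yields are regular by Theorem 4.2. Membership is decidable because the finite semigroup $S_2(T)$ can be computed.

Now let a variety $\mathcal C$ contain $\mathrm{Comb}$ and a language $T\notin\mathcal R$, with minimal automaton $(Q,V,\delta,F)$. By minimality, each set $T_q=\{t:\delta(t)=q\}$ is a Boolean combination of finitely many sets $\{t:s\#t\in T\}$. Hence $T_q\in\mathcal C$.

Apply Lemma 6.1 to $I=S_2(T)$ and $Z=\{1,2\}$. For $D\in Z$, choose two-sided contexts $s_D$ and $s'_D$ with $[s_D]=\mu_D(1,2)$ and $[s'_D]=\mu_D(2,1)$. For $p\in Q$, define a tree morphism $h_{D,p}$ on the alphabet of $\mathrm{Comb}$ as follows.

- Choose a leaf of $s_D$ to the left of the hole. Send $a$ to that leaf, and send $\sigma$ to $s_D$ with that leaf turned into another hole.
- Choose a leaf of $s'_D$ to the right of the hole. Send $b$ to that leaf, and send $\tau$ to $s'_D$ with that leaf turned into another hole.
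- Send $c$ to a tree that reaches $p$.

Then $h_{D,p}$ sends $\sigma(a,\star)$ to $s_D$ and $\tau(\star,b)$ to $s'_D$. The language

$$T'=\mathrm{Comb}\;\cap\bigcap_{D\in Z,\ p\in Q}h_{D,p}^{-1}\bigl(T_{\mu_D(1,1)(p)}\bigr)$$

belongs to $\mathcal C$.

Read the binary symbols of a tree of $\mathrm{Comb}$ from the root down, replacing $\sigma$ by $\mu(1,2)$ and $\tau$ by $\mu(2,1)$. The tree is in $T'$ exactly when the product is $\mu(1,1)$. The empty product does not qualify, because $\mu(1,1)\mu(2,2)\ne\mu(2,2)$. By Lemma 6.1, the sequences that qualify are the words $(\sigma\tau)^n$ with $n\ge1$. Hence $\mathrm{yd}(T')=\{a^ncb^n:n\ge1\}$. □

## VII. Conclusions and Future Work

All nonterminals of a grammar without empty rules generate regular languages exactly when its linear derivations have a regular envelope. For binary tree languages, this places the limit of regular yields at **DS**. Classes defined by varieties of context semigroups pass there directly from regular yields to all context-free languages without the empty word. The intermediate families sought in [6] must therefore come from restrictions of another kind, or from higher ranks.

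Three questions remain open. The first is which varieties of binary tree languages beyond $\mathcal R$ have only yields of finite index, that is, yields generated with derivation trees of bounded dimension. These are natural candidates for efficient parsing. The second is where the boundary lies in rank three or more, where Example 4.3 and Theorem 5.1 constrain it from the two sides. The third is how large the finite automaton for a yield must be, since the bounds obtained here from Ramsey arguments are very large.

## Appendix
## Proof of Lemma 3.2

We begin with two observations. First, a tree of dimension at least $h$ has a fork with $h+1$ levels. This follows by induction, since for $h\ge1$ some node has two children whose subtrees have dimension at least $h-1$.

Second, the proper descendants of $x_u$ within a fork are exactly the nodes $x_{uiv}$. So, when one fork is contained in another, each node above the last level of the smaller fork has the same arms in both.

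*Coloring nodes.* Let $n,n'\ge1$, and color the nodes of a fork with $n+n'-1$ levels red or blue. Then it contains a red fork with $n$ levels or a blue fork with $n'$ levels.

We prove this by induction on $n+n'$. By symmetry, let the top node be red. If $n=1$, we are done. Otherwise, each of the two halves below it contains a blue fork with $n'$ levels or a red fork with $n-1$ levels. If neither contains the blue fork, join the two red forks to the top node.

By induction on the number of colors, a fork with $jn$ levels whose nodes have $j$ colors contains a monochromatic fork with $n$ levels.

*Coloring pairs.* There are at most $c$ colors of pairs. Put $f(1)=1$ and $f(n+1)=1+cf(n)$, so that $f(n)\le(c+1)^{n-1}$. We claim that a fork with $f(n)$ levels contains a fork with $n$ levels in which the color of $(x_u,x_{uiv})$ depends only on $u$ and $i$.

The case $n=1$ is trivial. Take a fork with $f(n+1)$ levels and top node $x$. In each half, give the node $z$ the color of $(x,z)$, and select a monochromatic fork with $f(n)$ levels. Apply the induction hypothesis inside both selected forks, and join the results to $x$. This proves the claim.

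*Conclusion.* Let $n=3pc^2+1$. Since $f(n)\le d$, a tree of dimension at least $d$ contains a fork with $n$ levels as in the claim. Label each node above its last level with its rule, the positions of its arms, and the two colors that it determines for $i=1$ and $i=2$.

There are at most $pc^2$ labels. The first $3pc^2$ levels therefore contain a fork with three levels whose nodes all have the same label. By the second observation, this fork is homogeneous. □
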